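\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{The cost of reducing deviation inequalities for linear combinations
of i.i.d.\ random variables to the case of equal coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an i.i.d.\ sequence satisfies
$\PP\{\sum_1^kX_i>Ak+Bk^{1/p}\}\le\delta$ for every $k$, where $B>0$ and
$1<p<\infty$. We show that every linear combination $\sum b_iX_i$ with positive
coefficients exceeds $A|b|_1+B|b|_p$ with probability at most
$(1+o(1))\sqrt\delta$ as $\delta\to0$. We construct bounded non-negative
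examples showing that the square root is necessary for every $p$, and that the
constant $1$ is best possible for $p<\log_23$. When $B=0$ the probability
increases by at most a universal factor, whose best value lies between $e$ and
$380$. The upper bounds require no assumption on moments, tails or symmetry.
\end{abstract}

\tableofcontents

\section{Introduction}

Fresen \cite{Fr} estimates the quantiles of $\sum b_iX_i$, for non-negative
coefficients and non-negative i.i.d.\ variables with power-type tails, by way of
two partial reductions to the case of equal coefficients. For equal coefficients
his estimates take the form
\begin{equation}\label{equal}
\PP\left\{\sum_{i=1}^kX_i>Ak+Bk^{1/p}\right\}\le\delta
\qquad\text{for all }k\in\mathbb{N},
\end{equation}
with $1<p<\infty$, and the aim is a similar bound for
\begin{equation}\label{general}
\PP\left\{\sum_{i=1}^nb_iX_i>A|b|_1+B|b|_p\right\}.
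\end{equation}
His geometric reduction \cite[Section 3.2]{Fr} bounds the quantile by a norm, and
that norm by the largest one with given values on $\{0,\pm1\}^n$. It leads to the
Lorentz norm of $\ell_{p,1}$ in place of $|b|_p$. His combinatorial reduction
\cite[Section 3.3]{Fr} resamples the coefficients. This changes the distribution
of the summands and loses a factor $2$ in both the probability and the threshold.
In \cite[Section 3.4]{Fr} these tools give bounds of type (\ref{general}) for two
specific families of distributions, with $A$ and $B$ multiplied by constants.

How far can such a reduction be taken? The best one could hope for is that
(\ref{equal}) alone, for an arbitrary distribution, bounds (\ref{general}) by
$C\delta$ with the same $A$ and $B$. Keeping the threshold matters, because for a
concentrated sum a constant factor in $A$ can be much larger than the deviation
being estimated.

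The general comparison theorems that we know of all dilate the threshold. This is
so for Montgomery-Smith's contraction principle for i.i.d.\ sums \cite{MS}, for
the comparison of independent and i.i.d.\ sums by Montgomery-Smith and Pruss
\cite{MSP}, and for the Orlicz-type quantile formula of Hitczenko and
Montgomery-Smith \cite[Theorem 5.1]{HMS}. The case $B=0$ concerns weighted
averages. Here the weak law of Jamison, Orey and Pruitt \cite{JOP} is a
qualitative transfer from equal to unequal weights. For Bernoulli variables,
Cs\'oka \cite{Cs} conjectured that the tail of a weighted average is maximized
when the non-zero weights are equal; see also \cite{FMP}.

We determine the order of the loss at an unchanged threshold in both cases.

\medskip

\noindent $i.$ For $B=0$ the hope is justified: (\ref{equal}) bounds
(\ref{general}) by $380\delta$ for every real distribution. The factor cannot be
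less than $e$. We also find the largest tail probability of a weighted average,
up to universal factors, in terms of truncated means.

\medskip

\noindent $ii.$ For $B>0$ it fails for every $p\in(1,\infty)$. The worst case of
(\ref{general}) has order exactly $\sqrt\delta$, and this order is attained with
two coefficients and a three-valued non-negative variable. The upper bound is
$(1+o(1))\sqrt\delta$, and it holds for all thresholds of Orlicz type, as defined
in (\ref{amemiya}). The order $\delta$ is restored if $B$ is multiplied by $3$,
with $A$ unchanged. In particular, the bounds of type (\ref{general}) in
\cite[Section 3.4]{Fr} follow from their equal coefficient cases with no further
information about the distribution.

\section{Main results}

Throughout, $(X_i)_1^\infty$ is an i.i.d.\ sequence of real random variables. Let
$\chi(z)=\max\{-1,\min\{z,1\}\}$. For a random variable $Z$ and $x>0$ set
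\[
g_Z(x)=-\EE\chi(Z/x),\qquad v_Z(x)=\EE\chi(Z/x)^2,
\]
and, with $\inf\emptyset=\infty$,
\[
\Delta(Z)=\inf\{d>0:\PP\{Z\ge x\}\le d\,g_Z(x)\text{ for all }x>0\}.
\]

\begin{theorem}\label{averages}
For all $n\in\mathbb{N}$, $t\in\mathbb{R}$ and $b\in(0,\infty)^n$ with $|b|_1=1$,
\begin{equation}\label{av}
\PP\left\{\sum_{i=1}^nb_iX_i>t\right\}
\le380\max_{1\le k\le n}\PP\left\{\frac1k\sum_{i=1}^kX_i>t\right\}.
\end{equation}
The constant cannot be replaced by a number less than $e$. Moreover, if
$\Delta=\min\{1,\Delta(X_1-t)\}$, then
\begin{equation}\label{formula}
\frac{\Delta}{84}\le\sup_k\PP\left\{\frac1k\sum_{i=1}^kX_i>t\right\}
\le\sup_{n,b}\PP\left\{\sum_{i=1}^nb_iX_i>t\right\}\le9\Delta,
\end{equation}
where the last supremum is over all $n$ and $b$ as above.
\end{theorem}

The ratio of a tail to a truncated mean that defines $\Delta$ comes from Kesten
and Maller \cite{KM}. They used its limiting behaviour to characterize divergence
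in probability of a random walk. One may view (\ref{formula}) as a
non-asymptotic, weighted counterpart of their criterion.

For an arbitrary function $M:(0,\infty)\to\mathbb{R}$, $L\ge1$ and
$b\in(0,\infty)^n$, define
\begin{equation}\label{amemiya}
N_L(b)=\inf_{\rho>0}\rho\left(L+\sum_{i=1}^nM(b_i/\rho)\right).
\end{equation}
When $M$ is a Young function, $N_1$ is the Orlicz norm in Amemiya's form. For
$A\in\mathbb{R}$, $B>0$ and $1<p<\infty$, the choice
$M(y)=Ay+(By/p')^p/(p-1)$, where $p'=p/(p-1)$, gives
\[
N_L(b)=A|b|_1+L^{1-1/p}B|b|_p.
\]

\begin{theorem}\label{orlicz}
Let $M$ be as above, let $0<\delta<1$, and suppose that
\begin{equation}\label{hyp}
\PP\left\{\sum_{i=1}^kX_i>N_1(\mathbf{1}_k)\right\}\le\delta
\qquad\text{for all }k\in\mathbb{N}.
\end{equation}
Then the following hold for all $n\in\mathbb{N}$ and $b\in(0,\infty)^n$.

\noindent (a) For each $\varepsilon>0$ there is $\delta_\varepsilon>0$, depending
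only on $\varepsilon$, such that if $\delta\le\delta_\varepsilon$ then
\[
\PP\left\{\sum_{i=1}^nb_iX_i>N_1(b)\right\}\le(1+\varepsilon)\sqrt\delta.
\]
(b) For each $L>2$ there is $C_L$, depending only on $L$, such that
\[
\PP\left\{\sum_{i=1}^nb_iX_i>N_L(b)\right\}\le C_L\delta.
\]
\end{theorem}

The next result shows that (a) cannot be improved. It also shows that a power of
$\delta$ is still lost after a small fixed dilation of the $\ell_p$ term.

\begin{theorem}\label{examples}
Let $1<p<\infty$ and $N_L(b)=|b|_1+L^{1-1/p}|b|_p$. In each of the following
cases, and for all sufficiently small $\delta$, there are a distribution on three
points of $[0,2]$ satisfying (\ref{hyp}) and a vector $b\in(0,\infty)^2$ with the
stated property.

\noindent (a) For a given $\kappa<1/3$, or a given $\kappa<1$ when $p<\log_23$,
\[
\PP\{b_1X_1+b_2X_2>N_1(b)\}\ge\kappa\sqrt\delta.
\]
(b) For a universal $c>0$ and all $1\le L<L_p:=1+(2^{1/p}-1)^{p'}$,
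\[
\PP\{b_1X_1+b_2X_2>N_L(b)\}\ge c\,\delta^{5/6}.
\]
\end{theorem}

We do not determine the best constant in (\ref{av}), or the least admissible $L$
in Theorem \ref{orlicz}(b).

\medskip

\underline{Notation and conventions:} $|\cdot|_p$ is the $\ell_p$ norm and
$\mathbf{1}_k=(1,\dots,1)\in\mathbb{R}^k$. When a single random variable $Z$ is
under discussion, we write $g,v$ for $g_Z,v_Z$, and $(S_k)_0^\infty$ is the random
walk with $S_0=0$ whose steps are independent copies of $Z$. We write
$Z\in\CC(\delta)$ if $\PP\{S_k>1\}\le\delta$ for all $k$. This property passes
from $Z$ to $\min\{Z,\eta\}$ for any $\eta$. Finally, $u=\log(1/\delta)$.

\section{Random variables whose i.i.d.\ sums rarely exceed a threshold}

Our plan is to turn information about the i.i.d.\ sums of one variable into
inequalities for its distribution that can be added over different variables.

\subsection{Large summands (truncated means)}

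The functions $g$ and $v$ are continuous, $|g|\le1$, and $v>0$ unless $Z=0$ a.s.
We have
\begin{equation}\label{gv}
xg(x)=\int_0^x\big(\PP\{Z<-y\}-\PP\{Z>y\}\big)dy,\qquad
x^2v(x)=\int_0^x2y\,\PP\{|Z|>y\}dy.
\end{equation}
Differentiating these absolutely continuous functions gives
\begin{equation}\label{identity}
x^2\big(2g(x)-v(x)\big)=\int_0^x2y\big(g(y)-2\PP\{Z\ge y\}\big)dy.
\end{equation}

\begin{lemma}\label{onejump}
If $x>0$, $v(x)\le2g(x)$ and $k\in\mathbb{N}$ satisfies $(k-1)g(x)\le1/21$, then
\[
\PP\{S_k>x/2\}\ge\frac k2\PP\{Z\ge x\}.
\]
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_{k-1}$ be independent copies of $Z$ and let
$W=\sum\chi(Z_i/x)$. Then $\EE W^2\le2/21+1/441$ and
$\PP\{\max|Z_i|\ge x\}\le(k-1)v(x)\le2/21$. So with probability at least
$1-10/21-4/441>1/2$, we have $|Z_i|<x$ for all $i$ and $\sum Z_i=xW>-x/2$. Now
insert one more summand, of size at least $x$, in any of $k$ positions. The
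resulting $k$ events are disjoint.
\end{proof}

\begin{lemma}\label{propagate}
Suppose $Z$ is not a.s.\ zero, $0<x_1<x_2\le\infty$, $d<1/2$ and
$v(x_1)\le2g(x_1)$. Suppose that $\PP\{Z\ge x\}\le dg(x)$ at every
$x\in[x_1,x_2)$ at which $v(x)\le2g(x)$. Then both of these inequalities hold
throughout $[x_1,x_2)$.
\end{lemma}

\begin{proof}
The set of $x\in[x_1,x_2)$ with $v(x)\le2g(x)$ is relatively closed and contains
$x_1$. At any of its points $g(x)>0$, and therefore $g(x)>2\PP\{Z\ge x\}$. Since
$g$ is continuous and the tail is non-increasing, the integrand in
(\ref{identity}) is positive on a right neighbourhood of $x$. The set thus
contains a right neighbourhood of each of its points, and so it is the whole
interval.
\end{proof}

\begin{lemma}\label{largest}
Let $(Z_i)_1^n$ be independent, $x_0\ge0$ and $d>0$. Suppose that for all $i$ and
all $x>x_0$,
\[
v_{Z_i}(x)\le2g_{Z_i}(x)\qquad\text{and}\qquad\PP\{Z_i\ge x\}\le d\,g_{Z_i}(x).
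\]
Then $\PP\{\sum Z_i>0,\ \max Z_i>x_0\}\le9d$.
\end{lemma}

\begin{proof}
If the sum is positive and its largest term is $Z_i=x$, then
$\sum_{j\ne i}\chi(Z_j/x)>-1$. The probability in question is therefore at most
\begin{equation}\label{overmax}
\sum_{i=1}^n\int_{(x_0,\infty)}
\PP\Big\{\sum_{j\ne i}\chi(Z_j/x)>-1\Big\}\,d\PP_{Z_i}(x),
\end{equation}
where $\PP_{Z_i}$ is the distribution of $Z_i$. For $|y|\le1$ we have
$e^{y/4}\le1+y/4+0.035y^2$, so
$\EE e^{\chi(Z_j/x)/4}\le\exp(-0.18g_{Z_j}(x))$. Put $\nu=\sum\PP_{Z_i}$ and
$\beta=0.18/d$. By Markov's inequality and $g_{Z_i}\le1$, the integrand in
(\ref{overmax}) is at most
\[
e^{0.25+0.18}\exp\Big(-0.18\sum_{j=1}^ng_{Z_j}(x)\Big)
\le e^{0.43}e^{-\beta\nu[x,\infty)}.
\]
Since $\nu\{x:\nu[x,\infty)\le y\}\le y$ for all $y>0$,
\[
\int e^{-\beta\nu[x,\infty)}d\nu(x)\le\int_0^\infty\beta ye^{-\beta y}dy
=\frac1\beta.
\]
Finally, $e^{0.43}/0.18<9$.
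\end{proof}

\subsection{Bounded summands (exponential moments)}

The first lemma of this subsection converts bounds at fixed times into an
exponential moment bound. Its proof uses two classical first passage arguments,
those behind the inequalities of Ottaviani and of Hoffmann-J{\o}rgensen
\cite{HJ}. The main point is that only $O(u)$ time windows need to be examined.

\begin{lemma}\label{lundberg}
Let $0<\varepsilon<1$, and let $\delta$ be sufficiently small in terms of
$\varepsilon$. If $0<\eta\le2$, $Z\in\CC(\delta)$ and $Z\le\eta$, then
\[
\EE e^{sZ}\le1\qquad\text{for }0\le s\le\frac{u}{1+\eta+2\varepsilon}.
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first time that the walk exceeds $1+\varepsilon$, and put
$w=1+\eta+\varepsilon\le4$. When $\tau$ is finite, $S_\tau\le w$. The strong
Markov property therefore gives, for all $j,T\in\mathbb{N}$,
\begin{equation}\label{restart}
\PP\Big\{\max_{k\le T}S_k>jw\Big\}\le\PP\{\tau\le T\}^j.
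\end{equation}
Let $\ell$ be the least $k$ for which
$\PP\{\min_{j\le k}S_j\le-\varepsilon\}\ge1/2$, with $\ell=\infty$ if there is
none. For $0\le j<\ell$ we have $\PP\{S_j>-\varepsilon\}\ge1/2$. Conditioning on
$\tau$, we obtain for every $k$
\begin{equation}\label{window}
\PP\{k-\ell<\tau\le k\}\le2\PP\{S_k>1\}\le2\delta.
\end{equation}

\underline{Claim:} There is an integer $R$, depending only on $\varepsilon$, such
that if $\ell<\infty$ and $\delta$ is small enough, then
$\EE e^{S_{R\ell}}\le e^{-1}$.

\underline{Proof of Claim:} Let $J=\lceil5/\varepsilon\rceil$. Restarting the walk
after each descent by $\varepsilon$, we see that it enters $(-\infty,-5]$ by time
$J\ell$ with probability at least $2^{-J}$. Its increment from the time of first
entry to time $J\ell$ is at most $1$ with conditional probability at least
$1-\delta\ge1/2$. Hence $\PP\{S_{J\ell}\le-4\}\ge2^{-J-1}$.

Choose $m$ with $(1-2^{-J-1})^m\le e^{-7}$, put $R=mJ$, and split the first
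$R\ell$ steps into $m$ consecutive blocks of length $J\ell$. If some block has
sum at most $-4$, and the sums before and after that block are each at most $1$,
then $S_{R\ell}\le-2$. So $\PP\{S_{R\ell}>-2\}\le e^{-7}+2m\delta$. By
(\ref{window}), $\PP\{\tau\le R\ell\}\le2R\delta$, and (\ref{restart}) gives
\[
\EE e^{S_{R\ell}}\le e^{-2}+e^4(e^{-7}+2m\delta)
+\sum_{j\ge1}e^{4(j+1)}(2R\delta)^j.
\]
This is at most $e^{-1}$ for small $\delta$, which proves the claim.

\medskip

If $\ell<\infty$, the claim shows that $(e^{S_k})$ is a supermartingale. By the
maximal inequality, the probability that $S_k>0$ for some
$k\ge\lceil u\rceil R\ell$ is at most $e^{-u}=\delta$. Together with
(\ref{window}), this yields
\[
\PP\{\tau<\infty\}\le(2R\lceil u\rceil+1)\delta.
\]
If $\ell=\infty$, the same bound follows directly from (\ref{window}). For $s$ in
the stated range, $e^{sw}\le\delta^{-1+\varepsilon/5}$, so
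$e^{sw}\PP\{\tau<\infty\}<1$ when $\delta$ is small. By (\ref{restart}), the
sequence $\EE e^{sS_k}=(\EE e^{sZ})^k$ is then bounded, and the lemma follows.
\end{proof}

Define $\Psi:[0,1]\to[0,1]$ by $\Psi(a)=1$ for $a\le e^{-1}$ and
$\Psi(a)=ea\log(1/a)$ for $a\ge e^{-1}$. This function is concave and
non-increasing, with $\Psi(1)=0$ and $\Psi(a)\le e(1-a)$. The next two lemmas
produce the constant $1$ in Theorem \ref{orlicz}(a).

\begin{lemma}\label{product}
For all $a_1,\dots,a_n\in(0,1]$, $\sum_{i=1}^n\Psi(a_i)\prod_{j\ne i}a_j\le1$.
\end{lemma}

\begin{proof}
The function $\Phi(t)=e^t\Psi(e^{-t})$ equals $et$ on $[0,1]$ and $e^t$ on
$[1,\infty)$. It is convex and vanishes at $0$, so it is superadditive. With
$t_i=\log(1/a_i)$ and $T=\sum t_i$, the given sum equals
$e^{-T}\sum\Phi(t_i)\le e^{-T}\Phi(T)\le1$.
\end{proof}

\begin{lemma}\label{jumps}
Let $0<\varepsilon\le1/100$, $m\in\{1,2\}$, and $h,r>0$ with $mh-r\ge1$. Put
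$s=r^{-1}\log(2/\varepsilon)$, and let $\delta$ be sufficiently small in terms of
$\varepsilon$ and $r$. If $Z\in\CC(\delta)$ and $Z\le2$, then $\EE e^{sZ}\le1$ and
\[
\PP\{Z>h\}\le K_m\delta^{1/m}\Psi(\EE e^{sZ}),
\qquad\text{where }K_1=3,\quad K_2=1+6\varepsilon.
\]
\end{lemma}

\begin{proof}
Put $\sigma=u/4$. We may assume that $s/\sigma\le\varepsilon/2$. By Lemma
\ref{lundberg}, applied with parameter $1/2$ and $\eta=2$, both $\EE e^{sZ}$ and
$\EE e^{\sigma Z}$ are at most $1$. Set
\[
\lambda=\PP\{Z>h\},\qquad a=\EE\big(e^{sZ}1_{\{Z\le h\}}\big).
\]
For every real $y$,
\[
e^{sy}\le e^{-sr}+1_{\{y>-r\}}+\frac s\sigma e^{\sigma y},
\]
by convexity when $y>0$ and trivially otherwise. Put $y=S_j$ and integrate over
the event that the first $j$ steps are all at most $h$. This shows that, with
probability at least $a^j-\varepsilon$, those steps are all at most $h$ and
$S_j>-r$. Inserting $m$ steps larger than $h$ makes the sum exceed $1$, and
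different positions give disjoint events. Thus
\begin{equation}\label{binomial}
\binom km\lambda^m(a^{k-m}-\varepsilon)\le\delta\qquad\text{for all }k\ge m.
\end{equation}
We deduce that
\begin{equation}\label{prelim}
\lambda\le K_m'\delta^{1/m}\Psi(a),\qquad\text{where }
K_1'=2.7,\quad K_2'=(1-8\varepsilon)^{-1/2}.
\end{equation}
For $a\le e^{-1}$ take $k=m$. For $a=1$ let $k\to\infty$ to get $\lambda=0$.
Otherwise write $a=e^{-t}$ with $0<t<1$, take $k=\lceil2/t\rceil$, and put
$y=kt\in[2,2+t]$. Then $a^{k-m}\ge e^{-2}$, so
$a^{k-m}-\varepsilon\ge(1-8\varepsilon)a^{k-m}$. Also
\[
ka^{k-1}\Psi(a)=ye^{1-y}\ge3e^{-2},\qquad
\binom k2a^{k-2}\Psi(a)^2=\frac12y(y-t)e^{2-y}\ge1.
\]
The last inequality holds because the expression is log-concave in $y$, and its
values at the endpoints of $[2,2+t]$ are $2-t\ge1$ and $(2+t)e^{-t}\ge3/e$.
Substituting into (\ref{binomial}) proves (\ref{prelim}).

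It remains to replace $a$ by $\EE e^{sZ}$. By (\ref{prelim}), for small $\delta$,
\[
0\le\EE e^{sZ}-a\le e^{2s}\lambda\le2.7e^{2s+1}\sqrt\delta\,(1-a)
\le\varepsilon(1-a).
\]
Since $\Psi$ is non-increasing and concave with $\Psi(1)=0$, this gives
$\Psi(\EE e^{sZ})\ge(1-\varepsilon)\Psi(a)$. The lemma follows because
$K_m'/(1-\varepsilon)\le K_m$.
\end{proof}

\subsection{Combining the estimates for large and bounded summands}

\begin{proposition}\label{mix}
Let $Z_1,\dots,Z_n\in\CC(\delta)$ be independent, with possibly different
distributions, and let $W=\sum Z_i$.

\noindent (a) For each $\varepsilon>0$, if $\delta$ is sufficiently small in terms
of $\varepsilon$, then $\PP\{W>1\}\le(1+\varepsilon)\sqrt\delta$.

\noindent (b) For each $L>2$, $\PP\{W>L\}\le C_L\delta$.
\end{proposition}

\begin{proof}
We may assume that $\delta$ is small in (b) as well, by increasing $C_L$. We split
according to the size of $Z^*=\max Z_i$.

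\medskip

\underline{Step 1: $Z^*>2$.} Let $Z\in\CC(\delta)$ be not a.s.\ zero. Lemma
\ref{lundberg} gives $\EE e^{\min\{Z,2\}}\le1$. Since
$(1+\chi(z/2))^2\le e^{\min\{z,2\}}$ for all $z$, it follows that $v(2)\le2g(2)$.
If $x\ge2$ and $v(x)\le2g(x)$, then Lemma \ref{onejump} with
$k=\lfloor1/(21g(x))\rfloor+1$ gives $\PP\{Z\ge x\}\le42\delta g(x)$. By Lemma
\ref{propagate}, both inequalities hold for all $x\ge2$. They also hold when
$Z=0$ a.s. So by Lemma \ref{largest},
\[
\PP\{W>0,\ Z^*>2\}\le378\delta.
\]
At this cost we may replace each $Z_i$ by $\min\{Z_i,2\}$, and we assume from now
on that $Z_i\le2$. Fix $0<\gamma\le1/4$, and let $\delta$ be small in terms of
$\gamma$.

\medskip

\underline{Step 2: $1+\gamma<Z^*\le2$.} Apply Lemma \ref{jumps} with
$\varepsilon=1/100$, $m=1$, $h=1+\gamma$ and $r=\gamma$, so that
$s=\gamma^{-1}\log200$. Put $a_i=\EE e^{sZ_i}$. By Markov's inequality and Lemma
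\ref{product},
\begin{align*}
\PP\{W>1,\ Z^*>1+\gamma\}
&\le\sum_i\PP\{Z_i>1+\gamma\}\,\PP\Big\{\sum_{j\ne i}Z_j>-1\Big\}\\
&\le3e^s\delta\sum_i\Psi(a_i)\prod_{j\ne i}a_j\le3\cdot200^{1/\gamma}\delta.
\end{align*}

\underline{Step 3: $Z^*\le\eta$, where $\eta=1\pm\gamma$.} Apply Lemma
\ref{lundberg}, with parameter $\gamma/4$, to each $\min\{Z_i,\eta\}$. By Markov's
inequality, for $L\ge1$,
\begin{equation}\label{small}
\PP\{W>L,\ Z^*\le\eta\}\le\delta^{L/(1+\eta+\gamma/2)}.
\end{equation}
Given $L>2$, choose $\gamma$ with $2+3\gamma/2\le L$ and take $\eta=1+\gamma$.
Together with Steps 1 and 2, this proves (b).

\medskip

\underline{Step 4: $1-\gamma<Z^*\le1+\gamma$.} Let $0<\varepsilon\le1/100$. Apply
Lemma \ref{jumps} with $m=2$, $h=3/4$ and $r=1/2$, so that now
$s=2\log(2/\varepsilon)$. Take $\gamma=\varepsilon/s$. As in Step 2,
\begin{align*}
\PP\{W>1,\ 1-\gamma<Z^*\le1+\gamma\}
&\le\sum_i\PP\{Z_i>3/4\}\,\PP\Big\{\sum_{j\ne i}Z_j>-\gamma\Big\}\\
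&\le e^{\varepsilon}(1+6\varepsilon)\sqrt\delta.
\end{align*}
Add the bounds from Steps 1 and 2, and (\ref{small}) with $L=1$ and
$\eta=1-\gamma$. For the original variables we obtain
\[
\PP\{W>1\}\le e^{\varepsilon}(1+6\varepsilon)\sqrt\delta
+\delta^{1/(2-\gamma/2)}+(378+3\cdot200^{1/\gamma})\delta.
\]
For fixed $\varepsilon$ the last two terms are $o(\sqrt\delta)$. Since
$\varepsilon$ can be taken arbitrarily small, (a) follows.
\end{proof}

\section{Proof of Theorem \ref{averages}}

Put $Z=X_1-t$. We begin with the upper bound in (\ref{formula}), which is trivial
unless $\Delta(Z)<1/2$. Suppose that $0<d<1/2$ and that $\PP\{Z\ge x\}\le dg(x)$
for all $x>0$. By (\ref{identity}), $v\le2g$ on $(0,\infty)$. Both properties are
preserved when $Z$ is multiplied by a positive number. Lemma \ref{largest} with
$x_0=0$ therefore gives
\begin{equation}\label{nine}
\PP\Big\{\sum_{i=1}^nb_i(X_i-t)>0\Big\}\le9d,
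\end{equation}
which proves the upper bound.

To prove (\ref{av}), let $\delta=\max_{k\le n}\PP\{S_k>0\}$. We may assume that
$0<\delta<1/84$. Put
\[
x_2=\inf\{x>0:n\PP\{Z\ge x\}\le2\delta\},
\]
so that $n\PP\{Z>x_2\}\le2\delta$. If $x_2=0$, then (\ref{av}) follows from the
union bound. So assume $x_2>0$.

Let $0<x<x_2$, and suppose that $v(x)\le2g(x)$. The integer
$k=\lfloor1/(21g(x))\rfloor+1$ is less than $n$, since otherwise Lemma
\ref{onejump} would apply with $n$ summands and give $n\PP\{Z\ge x\}\le2\delta$.
Applying the lemma with this $k$ gives
\begin{equation}\label{fortytwo}
\PP\{Z\ge x\}\le42\delta g(x).
\end{equation}
We need a starting point for Lemma \ref{propagate}. Let $\theta=\PP\{Z\ne0\}$ and
$\theta_+=\PP\{Z>0\}$, and note that $n\theta_+>2\delta$. If
$(k-1)\theta\le1/2$, then considering the event that exactly one step is non-zero
gives $\PP\{S_k>0\}\ge k\theta_+/2$. As before, $k=\lfloor1/(2\theta)\rfloor+1$
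must be less than $n$, and hence $\theta_+\le4\delta\theta$. Therefore
\[
\lim_{x\downarrow0}\big(2g(x)-v(x)\big)=\theta-4\theta_+>0.
\]
Lemma \ref{propagate}, with $x_1$ arbitrarily small, now shows that
(\ref{fortytwo}) holds on $(0,x_2)$. By left continuity it holds at $x_2$ too.

The variable $\min\{Z,x_2\}$ satisfies (\ref{fortytwo}) for all $x>0$. Indeed, for
$x\le x_2$ the truncation changes neither side. For $x>x_2$ the left side is zero,
and the right side is non-negative by (\ref{gv}). Applying (\ref{nine}) to the
truncated variables, we get
\[
\PP\Big\{\sum_{i=1}^nb_iX_i>t\Big\}\le n\PP\{Z>x_2\}+378\delta\le380\delta.
\]

For the lower bound in (\ref{formula}), let $\delta=\sup_k\PP\{S_k>0\}$. There is
nothing to prove if $\delta\ge1/84$. If $\delta=0$, then $Z\le0$ a.s.\ and
$\Delta=0$. Otherwise the argument above, with $x_2=\infty$ and no restriction on
$k$, gives (\ref{fortytwo}) for all $x>0$. So $\Delta\le42\delta$.

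Lastly we show that the constant in (\ref{av}) is at least $e$. Let $t=0$ and
$0<\theta,\varepsilon\le1/4$, and let $X_1$ take the values $1,0,-1$ with
probabilities $\theta\varepsilon$, $1-\theta$, $\theta(1-\varepsilon)$. If $b_i$
is proportional to $2^{-i}$, then $\sum b_iX_i$ has the sign of its first non-zero
term. So the left side of (\ref{av}) tends to $\varepsilon$ as $n\to\infty$. On
the other hand, given that exactly $j\ge2$ of $X_1,\dots,X_k$ are non-zero, their
sum is positive with probability at most
$2^j\varepsilon^{\lfloor j/2\rfloor+1}\le8\varepsilon^2$. Hence for all $k$,
\[
\PP\{S_k>0\}\le\varepsilon k\theta(1-\theta)^{k-1}+8\varepsilon^2
\le\varepsilon(e^{\theta-1}+8\varepsilon).
\]
Now let $\theta,\varepsilon\to0$.

\section{Proof of Theorem \ref{orlicz}}

Fix $\rho>0$ and put $Z_i=b_iX_i/\rho-M(b_i/\rho)$. A sum of $k$ independent
copies of $Z_i$ exceeds $1$ with probability
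\[
\PP\left\{\sum_{j=1}^kX_j>\frac\rho{b_i}\big(1+kM(b_i/\rho)\big)\right\}.
\]
The threshold here is one of the quantities whose infimum is $N_1(\mathbf{1}_k)$.
So $Z_i\in\CC(\delta)$ by (\ref{hyp}). Moreover,
\[
\left\{\sum_{i=1}^nZ_i>L\right\}
=\left\{\sum_{i=1}^nb_iX_i>\rho\Big(L+\sum_{i=1}^nM(b_i/\rho)\Big)\right\}.
\]
Proposition \ref{mix} bounds the probability of this event, for $L=1$ and for
$L>2$, uniformly in $\rho$. Take a sequence of values of $\rho$ along which the
threshold on the right decreases to $N_L(b)$. The events then increase to
$\{\sum b_iX_i>N_L(b)\}$, and both parts of the theorem follow.

\section{Proof of Theorem \ref{examples}}

In both examples $X_i=1+Z_i$, where the $Z_i$ are independent copies of a variable
$Z$ with values in $\{1,y,-1\}$, for some $0<y<1$. Condition (\ref{hyp}) then reads
$\PP\{S_k>k^{1/p}\}\le\delta$ for all $k$. Take $b=(1,y^{1/(p-1)})$. On the event
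$\{Z_1=1,Z_2=y\}$,
\begin{equation}\label{holder}
b_1X_1+b_2X_2-|b|_1=1+y^{p'}=(1+y^{p'})^{1-1/p}|b|_p.
\end{equation}
So on this event the linear combination exceeds $N_L(b)$ whenever
$1\le L<1+y^{p'}$. We choose the probabilities so that a sum with equal
coefficients needs a much rarer event to exceed its threshold.

\medskip

\underline{Part (a).} Let $\alpha=1/3$ or, when $p<\log_23$, let $\alpha$ be any
fixed number in $(0,1)$. In either case
\begin{equation}\label{alpha}
\binom k2\alpha^{k-2}\le1\qquad\text{for all integers }2\le k\le2^p.
\end{equation}
For small $\lambda>0$, let $Z$ take the values $1,y,-1$ with probabilities
$\lambda$, $\alpha$, $1-\alpha-\lambda$. Choose $y\in(0,\lambda)$ so small that for
all integers $1\le k\le\lambda^{-1/4}$,
\[
1+(k-1)y\le k^{1/p},\qquad\text{and}\qquad 2+ky\le k^{1/p}\quad\text{if }k>2^p.
\]
For such $k$, the event $S_k>k^{1/p}$ can occur in only two ways. Either at least
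three steps equal $1$, or else $k\le2^p$, exactly two steps equal $1$ and all the
others equal $y$. By (\ref{alpha}), its probability is at most
$\lambda^{9/4}+\lambda^2$.

For small $\lambda$ we have $\EE Z\le3\lambda-(1-\alpha)\le-(1-\alpha)/2$. So for
$k>\lambda^{-1/4}$, Hoeffding's inequality for variables in $[-1,1]$ gives
\[
\PP\{S_k>0\}\le\exp\big(-k(\EE Z)^2/2\big)
\le\exp\big(-\lambda^{-1/4}(1-\alpha)^2/8\big).
\]
Thus $\sup_k\PP\{S_k>k^{1/p}\}\le(1+o(1))\lambda^2$ as $\lambda\to0$. For fixed
$\varepsilon\in(0,1)$ and small $\delta$, condition (\ref{hyp}) therefore holds
with $\lambda=(1-\varepsilon)\sqrt\delta$. By (\ref{holder}),
\[
\PP\{b_1X_1+b_2X_2>N_1(b)\}\ge\alpha\lambda=\alpha(1-\varepsilon)\sqrt\delta.
\]
Choosing $\alpha$ and $\varepsilon$ with $\alpha(1-\varepsilon)\ge\kappa$ proves
(a).

\medskip

\underline{Part (b).} Let $y=2^{1/p}-1$ and $0<\lambda\le1/4$. Let $Z$ take the
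values $1,y,-1$ with probabilities $\lambda^3$, $\lambda^2$,
$1-\lambda^3-\lambda^2$, and assign these values the costs $3,2,0$. A sequence of
$k$ values with total cost at most $5$ has at most two positive terms, of which at
most one equals $1$. Its sum is at most $1$ if $k=1$, and at most $1+y=2^{1/p}$ if
$k\ge2$.

So $S_k>k^{1/p}$ forces a total cost of at least $6$. It also forces the number
$j$ of positive steps to exceed $k/2$. For each such $j$ there are at most
$2^k2^j\le8^j$ sequences. Hence for all $k$,
\[
\PP\{S_k>k^{1/p}\}\le\sum_{j\ge1}8^j\lambda^{\max\{6,2j\}}\le1096\lambda^6.
\]
Take $\lambda=(\delta/1096)^{1/6}$. Then (\ref{hyp}) holds, and by (\ref{holder}),
for $1\le L<L_p$,
\[
\PP\{b_1X_1+b_2X_2>N_L(b)\}\ge\lambda^5=(\delta/1096)^{5/6}.
\]

\end{document}
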